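# The Minimax Regret of Safe Linear MDPs with Star-Convex and Non-Star-Convex Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear MDPs in which every action must satisfy an unknown linear cost constraint. Let $d$ be the dimension, $H$ the horizon, $K$ the number of episodes, $\tau$ the safety threshold and $\sigma$ the noise level. Under the Local Point Assumption of Roknilamouki et al. (2025), with parameters $\epsilon$ and $\iota$, we show that the minimax regret of violation-free learning is
$$\tilde\Theta\Big(\min\Big\{HK,\ dH\sqrt{BK}+\frac{\sigma}{\tau}dHB\sqrt K+\frac{\sigma^2d^2H}{\epsilon^2\iota^2}\Big\}\Big),\qquad B=\min\{H,1/\epsilon\}.$$
For star-convex features the same formula holds with $B=H$ and without the last term. The upper and lower bounds match for every $K$ when $\sigma\ge\tau$, and for every $\sigma$ when $K\ge d^6H^6/B$. In the second regime the rate is attained by a value-iteration algorithm that uses the same maximization oracle as earlier work.

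## 1 Introduction

A vehicle or robot that learns online cannot make up for an unsafe action by being careful later. Instantaneous hard constraints model this requirement: the mean cost of each action must stay below a threshold, although the cost function is initially unknown.

Amani et al. (2021) formulated this problem for linear MDPs with star-convex feature sets. Roknilamouki et al. (2025) repaired a covering-number argument in that work. They also treated a class of non-star-convex sets, described by their Local Point Assumption. The sharpest form of the bound derived in their proofs, for the algorithm NCS-LSVI, is
$$\tilde O\Big(d^{3/2}H^2\sqrt K+\frac{1+\sigma}{\tau}dH^2\sqrt K+\frac{(1+\sigma)^2d^2H}{\epsilon^2\iota^2}\Big),\tag{1}$$
where the last term is absent for star-convex sets. To our knowledge, this is the best existing guarantee in both settings.

Our **first contribution** is a smaller upper bound. We reduce the first term of (1) to $dH\sqrt{BK}$ and the second to $\sigma dHB\sqrt K/\tau$. The quantity $B$ appears because the Local Point Assumption forces the optimal $Q$-function to have range at most $1/\epsilon$. For fixed $\epsilon$, the $\sqrt K$ terms are therefore linear in $H$. Our oracle-efficient algorithm pays an additional $\tilde O(d^4H^4)$. A second algorithm, which is not computationally efficient, avoids that term and is optimal whenever $\sigma\ge\tau$.

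Our **second contribution** is a matching lower bound for each of the three terms. In particular, the regret paid during the initial exploration phase is unavoidable in non-star-convex spaces, including its dependence on $d$, $\epsilon$ and $\iota$.

**Other related works.** Appendix A discusses the literature and the origin of the techniques we use.

## 2 Problem formulation

An episodic constrained MDP $(\mathcal S,\mathcal A,H,\mathbb P,r,c)$ is played for $K$ episodes from a fixed state $s_1$. Before episode $k$, the learner chooses a deterministic Markov policy $\pi^k$. At step $h$ it observes the next state and noisy versions $\hat r_h^k,\hat c_h^k$ of $r_h(s_h^k,a_h^k)\in[0,1]$ and $c_h(s_h^k,a_h^k)$. Each noise is conditionally centered and $\sigma$-sub-Gaussian, with $\sigma>0$.

**Instantaneous hard constraint.** Fix $\tau\in(0,1]$. An action is *safe* at $(s,h)$ if $c_h(s,a)\le\tau$. A policy is safe if all the actions it prescribes are safe.

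**Performance metric.** Let $V^*_{H+1}=0$, $Q_h^*=r_h+\mathbb P_hV^*_{h+1}$ and $V_h^*(s)=\max_{a\text{ safe}}Q^*_h(s,a)$. Then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big).$$

**Assumption 2.1 (Linear MDP; Jin et al., 2020).** For a known map $\phi$ into the unit ball of $\mathbb R^d$,
$$r_h=\langle\phi,\theta_h^*\rangle,\qquad c_h=\langle\phi,\gamma_h^*\rangle,\qquad \mathbb P_hf=\langle\phi,\mu_h(f)\rangle,$$
where $\mu_h(f)=\int f\,d\mu_h$. Moreover, $\|\theta^*_h\|,\|\gamma_h^*\|\le\sqrt d$ and $\|\mu_h(f)\|\le\sqrt d\,\|f\|_\infty$.

Taking $f=1$ shows that all features lie in a hyperplane $\mathcal H$.

**Assumption 2.2 (Initial safe action).** Each state has a known action $a_s^0$ with $c_h(s,a_s^0)=0$ for all $h$.

**Remark 2.3.** We allow negative costs, which arise when a known baseline cost is subtracted. This matters under Assumption 3.2 below, since a nonnegative linear function that vanishes at the center of a ball in $\mathcal H$ is zero on $\mathcal H$.

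**Notations.** Put $x(s,a)=\phi(s,a)-\phi(s,a_s^0)$ and $X_s=\{x(s,a):a\in\mathcal A\}$. Then $\|x\|\le2$ and $c_h=\langle x,\gamma_h^*\rangle$. As usual, each $X_s$ is compact, and maximizers are selected by a fixed measurable rule. We write $\operatorname{osc}f=\sup f-\inf f$ and $\mathbb V_hf=\mathbb P_hf^2-(\mathbb P_hf)^2$. The map $\operatorname{clip}$ truncates to $[0,H]$, and $\lesssim$ hides only absolute constants.

## 3 Non-Convex Feature Spaces

We use the two geometric assumptions of Roknilamouki et al. (2025). As there, their parameters are known to the learner.

**Assumption 3.1 (Star-convex sets).** If $x\in X_s$ and $\nu\in[0,1]$, then $\nu x\in X_s$.

**Assumption 3.2 (Local Point Assumption).** There are $0<\epsilon<\tau/\sqrt d$ and $0<\iota<\tau$ such that, for all $s$ and $h$:

1. $X_s$ contains every vector of norm at most $\epsilon$ that is parallel to $\mathcal H$.
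2. For $\gamma=\gamma_h^*$, every $x\in X_s$ and every $\nu\in[0,1]$,
$$\langle x,\gamma\rangle\le\tau\ \text{ and }\ \nu\langle x,\gamma\rangle\ge\tau-\iota\quad\Longrightarrow\quad\nu x\in X_s.\tag{2}$$

Under Assumption 3.1 we set $\epsilon=0$ and $\iota=\infty$, so that (2) holds there too. In both cases $B=\min\{H,1/\epsilon\}\ge1$. Call $\gamma$ *admissible* if $\|\gamma\|\le\sqrt d$ and (2) holds for all $s,x,\nu$.

**Lemma 3.3 (Retraction).** Let $\gamma$ be admissible, let $x\in X_s$ satisfy $\langle x,\gamma\rangle\le\tau$, and let $\Delta\in[0,\iota]$ be finite. There is $\alpha\in(0,1]$ with
$$\alpha x\in X_s,\qquad\alpha(\langle x,\gamma\rangle+\Delta)\le\tau,\qquad1-\alpha\le\alpha\Delta/\tau.$$

**Lemma 3.4 (Effective horizon).** Under either assumption, $\operatorname{osc}V_h^*\le\operatorname{osc}Q_h^*\le B$. Here the oscillation of $Q_h^*$ is taken over all pairs $(s,a)$, safe or not.

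## 4 Our Approach

Fix $\delta\in(0,1)$ and set
$$T=\Big\lceil\frac{100\,dHK(\sigma+\sigma^{-1})}{\delta\min\{\tau,\iota\}}\Big\rceil,\qquad L=\ln T,\qquad\beta=40\sqrt{dL},\qquad\kappa=220\,d^2HL.$$
Let $\lfloor\cdot\rceil$ round each entry of a vector or matrix to the nearest point of the grid $\mathbb G=T^{-2}\mathbb Z\cap[-T^2,T^2]$. Note that $|\mathbb G|\le T^5$.

**Pure safe exploration.** Under Assumption 3.1, put $K'=0$. Under Assumption 3.2, fix orthonormal vectors $e_1,\dots,e_{d-1}$ parallel to $\mathcal H$. For each $j$, spend $n_0=\lceil32\beta^2\sigma^2/(\epsilon\iota)^2\rceil$ episodes playing $x=\epsilon e_j$ at every step. This takes $K'=(d-1)n_0$ episodes, and is safe because $\epsilon\sqrt d<\tau$.

**Safe-set estimation.** Write $x_h^i$ and $\phi_h^i$ for the vectors at $(s_h^i,a_h^i)$. Define
$$\Gamma_h^k=I+\sigma^{-2}\sum_{i<k}x_h^ix_h^{i\top},\qquad\hat\gamma_h^k=\sigma^{-2}(\Gamma_h^k)^{-1}\sum_{i<k}x_h^i\hat c_h^i .$$
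When it plans in episode $k$, the learner sets $\tilde\Gamma_h=\lfloor\Gamma_h^k\rceil$, $\tilde\gamma_h=\lfloor\hat\gamma_h^k\rceil$ and
$$\eta_h=\beta\|x\|_{\tilde\Gamma_h^{-1}},\qquad g_h=\frac{2B}{\tau}\eta_h,\qquad\mathcal A_h(s)=\{a:\langle x(s,a),\tilde\gamma_h\rangle+\eta_h(s,a)\le\tau\}.$$
The set $\mathcal A_h(s)$ always contains $a_s^0$.

**$Q$-function estimation.** Given weights $v_h^i\ge1+\sigma^2$, and with sums over $K'<i<k$, define
$$\Sigma_h^k=\frac I{H^2}+\sum_i\frac{\phi_h^i\phi_h^{i\top}}{v_h^i},\quad\hat\theta_h^k=(\Sigma_h^k)^{-1}\sum_i\frac{\phi_h^i\hat r_h^i}{v_h^i},\quad\hat\mu_h^k(f)=(\Sigma_h^k)^{-1}\sum_i\frac{\phi_h^if(s_{h+1}^i)}{v_h^i}.$$
When it plans, the learner also sets
$$\tilde r_h=\langle\phi,\lfloor\hat\theta_h^k\rceil\rangle,\qquad\tilde{\mathbb P}_hf=\langle\phi,\lfloor\hat\mu_h^k(f)\rceil\rangle,\qquad b_h=\beta\|\phi\|_{\lfloor\Sigma_h^k\rceil^{-1}}.$$
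Objects without a superscript $k$ stay fixed until the next plan.

**Algorithm 1 (Rounded safe value iteration).**

1. Run pure safe exploration. Set $\overline V_h=H$ and $\underline V_h=0$ for $h\le H$, and $\overline V_{H+1}=\underline V_{H+1}=0$. Repeat steps 2 and 3 for $k=K'+1,\dots,K$.
2. Make a new plan if $k=K'+1$, or if some $\det\Sigma_h^k$ or $\det\Gamma_h^k$ exceeds twice its value at the last plan. To do so, for $h=H,\dots,1$ set
$$\begin{aligned}
\overline Q_h&=\tilde r_h+\tilde{\mathbb P}_h\overline V_{h+1}+2b_h+g_h,\\
\underline Q_h&=\tilde r_h+\tilde{\mathbb P}_h\underline V_{h+1}-2b_h,\\
\pi_h(s)&\in\arg\max_{a\in\mathcal A_h(s)}\overline Q_h(s,a),\\
\overline V_h(s)&\leftarrow\min\{\overline V_h(s),\operatorname{clip}\overline Q_h(s,\pi_h(s))\},\\
\underline V_h(s)&\leftarrow\max\{\underline V_h(s),\operatorname{clip}\underline Q_h(s,\pi_h(s))\}.
\end{aligned}$$
3. Play $\pi^k=\pi$. With all functions evaluated at $(s_h^k,a_h^k)$, set
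$$\begin{aligned}
D_h^k&=|\tilde{\mathbb P}_h\overline V_{h+1}-\tilde{\mathbb P}_h\underline V_{h+1}|+2b_h,\\
W_h^k&=\big[2H\,\tilde{\mathbb P}_h\big(\overline V_{h+1}^2/(2H)\big)-(\operatorname{clip}\tilde{\mathbb P}_h\overline V_{h+1})^2\big]_+,\\
v_h^k&=1+\sigma^2+W_h^k+4\kappa HD_h^k.
\end{aligned}$$

The maximization in step 2 has the same form as in NCS-LSVI. It is needed once per plan and visited state, which gives $O(dH^2KL)$ calls in total. The remaining computation is polynomial.

Our second algorithm plans with a plausible constraint parameter and acts within the estimated safe set. Let $\Theta$ be the set of pairs $(w,\gamma)$ such that $\gamma$ is admissible, $\|w\|\le H\sqrt d$, $0\le\langle\phi,w\rangle\le H$ and $\operatorname{osc}\langle\phi,w\rangle\le B$. Put
$$V_{w,\gamma}(s)=\max\{\langle\phi(s,a),w\rangle:\langle x(s,a),\gamma\rangle\le\tau\}.$$

**Algorithm 2 (Globally optimistic safe planning).**

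1. Run pure safe exploration. Use the weights $v_h^k=B^2+\sigma^2$, and plan in every episode $k>K'$ as follows.
2. Choose $(w_h,\gamma_h)_{h\le H}\in\Theta^H$, with $V_h=V_{w_h,\gamma_h}$ and $V_{H+1}=0$, to maximize $V_1(s_1)$ to within $1/K$. The constraints are, for all $h$,
$$\|\gamma_h-\tilde\gamma_h\|_{\tilde\Gamma_h}\le\beta,\qquad\|w_h-\hat\theta_h^k-\hat\mu_h^k(V_{h+1})\|_{\Sigma_h^k}\le\beta,\qquad\sup\langle\phi,w_h\rangle\le1+\sup V_{h+1}.$$
3. Play $\pi_h^k(s)\in\arg\max_{a\in\mathcal A_h(s)}\big(\langle\phi(s,a),w_h\rangle+\min\{B,g_h(s,a)\}\big)$. If step 2 is infeasible, play $a_s^0$.

## 5 Analysis

Assumptions 2.1 and 2.2 are in force throughout.

### 5.1 Star-Convex Results

**Theorem 5.1.** Under Assumption 3.1, with probability at least $1-\delta$, each algorithm plays only safe policies and satisfies the corresponding bound:
$$\begin{aligned}
\text{Algorithm 1:}\quad&\mathrm{Regret}(K)\lesssim L\Big(dH^{3/2}\sqrt K+\frac\sigma\tau dH^2\sqrt K\Big)+L^3d^4H^4,\\
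\text{Algorithm 2:}\quad&\mathrm{Regret}(K)\lesssim L\Big(1+\frac\sigma\tau\Big)dH^2\sqrt K.
\end{aligned}$$

### 5.2 Non-Star-Convex Results

**Theorem 5.2.** Under Assumption 3.2, with probability at least $1-\delta$, each algorithm plays only safe policies and satisfies the corresponding bound:
$$\begin{aligned}
\text{Algorithm 1:}\quad&\mathrm{Regret}(K)\lesssim L\Big(dH\sqrt{BK}+\frac\sigma\tau dHB\sqrt K+\frac{\sigma^2d^2H}{\epsilon^2\iota^2}\Big)+L^3d^4H^4,\\
\text{Algorithm 2:}\quad&\mathrm{Regret}(K)\lesssim L\Big(\Big(1+\frac\sigma\tau\Big)dHB\sqrt K+\frac{\sigma^2d^2H}{\epsilon^2\iota^2}\Big).
\end{aligned}$$

**Comparison with Theorems 5.1 and 5.4 in Roknilamouki et al. (2025).** Ignore logarithms. Algorithm 1 divides the first term of (1) by $H\sqrt{d/B}\ge\sqrt{dH}$, and the second by $(1+1/\sigma)H/B$. Its additive term is below (1) once $K\ge d^5H^4$. Algorithm 2 divides the first term by $\sqrt d\,H/B$ and gains the same factor on the second, for every $K$.

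### 5.3 Lower Bounds

Let
$$\mathcal R=\min\Big\{HK,\ dH\sqrt{BK}+\frac\sigma\tau dHB\sqrt K+\frac{\sigma^2d^2H}{\epsilon^2\iota^2}\Big\},$$
where the last summand is omitted in the star-convex case.

**Theorem 5.3.** There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $H\ge2$, $K\ge1$, $\sigma>0$ and $0<\tau\le1/4$. Fix either Assumption 3.1, or Assumption 3.2 with any permitted $(\epsilon,\iota)$. For every algorithm there is an instance satisfying that assumption on which
$$\Pr\big(\text{some }\pi^k\text{ is unsafe, or }\mathrm{Regret}(K)\ge c\,\mathcal R\big)\ge1/4.$$

For these parameters and $\delta<1/4$, Algorithm 2 is therefore optimal within a factor $O(L)$ whenever $\sigma\ge\tau$. Algorithm 1 is optimal within a factor $O(L^3)$ whenever $K\ge d^6H^6/B$.

## 6 Outline of the Proof

**Step 1: The cost of caution.** Lemma 3.3 moves any safe action toward the baseline until it enters $\mathcal A_h(s)$. By Lemma 3.4, this loses at most the bonus $g_h$ of the resulting action. These bonuses account for the term $\sigma dHB\sqrt K/\tau$.

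**Step 2: Controlling the value class.** Roknilamouki et al. (2025, Lemma 5.3) show that non-star-convex value classes can have very large covering numbers, because values are discontinuous in the constraint parameters. Algorithm 1 uses only rounded parameters, so its values lie in a finite class and continuity is not needed. We split each regression target into a fixed optimal part and a remainder. The weights make the size of the class affect only the additive term. In Algorithm 2, the value class has only $2d$ parameters.

**Step 3: Final assembly.** The total variance of $V^*$ along the trajectories has leading term $O(BHK)$. A self-bounding inequality then gives the term $dH\sqrt{BK}$.

**Step 4: Hard instances.** In a two-state chain, excess caution at one step leads to a bad state that takes about $B$ steps to leave. Hiding an independent sign vector at each step gives the two $\sqrt K$ terms. For the third term, we hide one safe, rewarding action among exponentially many isolated unsafe ones.

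## 7 Conclusion

We have determined how the regret of safe linear MDPs depends on all problem parameters, in both geometries and up to logarithms, when $\sigma\ge\tau$ or $K\ge d^6H^6/B$. Two questions remain open. One is the exact rate when $\sigma\ll\tau$ and $K$ is small. The other is whether an oracle-efficient algorithm can match Algorithm 2 for every $K$.

---

Appendix A reviews related work. Appendix B collects the facts shared by both algorithms. Appendices C and D prove Theorems 5.1 and 5.2 together, one algorithm at a time. Appendix E proves Theorem 5.3.

## A Related Works

**RL with instantaneous hard constraints.** The closest work is Roknilamouki et al. (2025). We keep its two-phase structure and the form of its safety bonus, which goes back to Amani et al. (2021) and Pacchiano et al. (2021). Lemma 3.3 and the continuity step in Appendix D are versions of its scaling argument. For linear mixture MDPs with unsafe states, Shi et al. (2023) prove a lower bound of order $\max\{dH\sqrt K,H/\Delta_c^2\}$, where $\Delta_c$ is a safety gap. Wei et al. (2024) and Zuo et al. (2026) allow violations. The former suggest rare switching as a way to improve their rates.

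**Bandits with instantaneous hard constraints.** An initial safe exploration phase appears in Amani et al. (2019). Pacchiano et al. (2025) prove a lower bound of order $\max\{d\sqrt K,\tau^{-2}\}$. In neither this bound nor that of Shi et al. does the safety gap multiply $\sqrt K$. Algorithm 2 combines the directional optimism of Hutchinson et al. (2024) with the global optimism of Zanette et al. (2020).

**Unconstrained linear MDPs.** The rate $dH^{3/2}\sqrt K$ is due to He et al. (2023) and Agarwal et al. (2023); see also Hu et al. (2022). Zhao et al. (2026) give variance-dependent bounds. From He et al. we take variance weighting, monotone upper and lower values, rare switching and the split around $V^*$. These build in turn on Azar et al. (2017) and Zhou and Gu (2022). Parameter rounding is a familiar device, used for example in arXiv:2612.45316.

**Lower-bound techniques.** Two-state chains with hidden sign vectors follow Jaksch et al. (2010), Zhou et al. (2021) and Wu et al. (2022). The term $dH^{3/2}\sqrt K$ in the star-convex lower bound is the known unconstrained rate. Lemma E.1 uses an information-density converse in the style of Verdú and Han (1994).

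## B Geometry and Safe-Set Estimation

### B.1 Proof of Lemmas 3.3 and 3.4

*Lemma 3.3.* Put $z=\langle x,\gamma\rangle$. If $z+\Delta\le\tau$, take $\alpha=1$. Otherwise take $\alpha=\tau/(z+\Delta)$. Then $\alpha z=\tau-\alpha\Delta\ge\tau-\iota$, so $\alpha x\in X_s$ by (2). Also $\tau=\alpha(z+\Delta)\le\alpha\tau+\alpha\Delta$. ∎

*Lemma 3.4.* Put $\omega_h=\operatorname{osc}Q_h^*$. Clearly $\operatorname{osc}V_h^*\le\omega_h\le H$, which settles the star-convex case.

Under Assumption 3.2, write $Q_h^*=\langle\phi,w_h^*\rangle$, and let $p$ be the component of $w_h^*$ parallel to $\mathcal H$. Then $\omega_h\le2\|p\|$. If $p\neq0$, each state has safe actions $a_\pm$ with $x(s,a_\pm)=\pm\epsilon p/\|p\|$. Hence
$$V_h^*(s)\ge Q_h^*(s,a_+)=Q_h^*(s,a_-)+2\epsilon\|p\|\ge\inf Q_h^*+\epsilon\omega_h.$$
So $\operatorname{osc}V_h^*\le(1-\epsilon)\omega_h$, which also holds when $p=0$. It follows that $\omega_h\le1+\operatorname{osc}V^*_{h+1}\le1+(1-\epsilon)\omega_{h+1}$. Since $\omega_H\le1$, induction gives $\omega_h\le1/\epsilon$. ∎

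### B.2 Standard tools

Let $M_1\succ0$ and $M_k=M_1+\sum_{i<k}z_iz_i^\top$. The first two facts are Theorem 1 and Lemma 11 of Abbasi-Yadkori et al. (2011).

**(T1)** If $z_i$ is predictable and $\xi_i$ is conditionally centered and $1$-sub-Gaussian, then with probability at least $1-p$, for all $k$,
$$\Big\|\sum_{i<k}z_i\xi_i\Big\|_{M_k^{-1}}^2\le\ln\frac{\det M_k}{\det M_1}+2\ln\frac1p.$$

**(T2)** $\sum_{k\le K}\min\{1,\|z_k\|^2_{M_k^{-1}}\}\le2\ln(\det M_{K+1}/\det M_1)$.

**(T3)** Let $Y_k\in[0,C]$ be adapted, with conditional means $m_k$, and fix $\lambda>0$. Each of the following holds with probability at least $1-1/T$:
$$\sum m_k\le(1+\lambda)\Big(\sum Y_k+CL/\lambda\Big),\qquad\sum Y_k\le2\sum m_k+CL.$$
Indeed, $\mathbb E[e^{tY_k/C}\mid\text{past}]\le\exp((e^t-1)m_k/C)$. Apply Markov's inequality with $t=-\lambda$ and with $t=1$, using $1-e^{-\lambda}\ge\lambda/(1+\lambda)$.

### B.3 Rounding

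Every $M\in\{\Sigma_h^k,\Gamma_h^k\}$ satisfies $H^{-2}I\preceq M\preceq(T^2/d)I$. Its determinant is at most $T^{2d}$ times its initial value, so the log-determinant ratios in (T1) and (T2) are at most $2dL$. Rounding changes each entry in $[-T^2,T^2]$ by at most $T^{-2}$. Hence
$$\tfrac12M\preceq\lfloor M\rceil\preceq2M,\qquad\|\lfloor z\rceil-z\|_M\le\tfrac14\quad\text{if }\|z\|\le T^2.\tag{3}$$

If $A\preceq A'$ and $\det A'\le2\det A$, then $A'\preceq2A$. In either algorithm, the rounded matrix $\tilde M$ in use during episode $k$ therefore satisfies
$$\tfrac14M^k\preceq\tilde M\preceq2M^k.\tag{4}$$

Finally,
$$\|z\|\le H\sqrt d,\quad\|\hat z-z\|_M\le25\sqrt{dL}\quad\Longrightarrow\quad\|\lfloor\hat z\rceil-z\|_{\lfloor M\rceil}\le\beta.\tag{5}$$
Indeed, $\|\hat z\|\le26H\sqrt{dL}\le T^2$, so (3) bounds the last norm by $26\sqrt{2dL}$.

### B.4 Safety

Let $\mathcal E_1$ be the event that, for all $k>K'$ and all $h$,
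$$\|\hat\gamma_h^k-\gamma_h^*\|_{\Gamma_h^k}\le3\sqrt{dL},\qquad\|\hat\theta_h^k-\theta_h^*\|_{\Sigma_h^k}\le3\sqrt{dL}.$$
The weights are predictable and at least $\sigma^2$. By (T1) with $p=1/T$, each noise term is at most $2\sqrt{dL}$. Each ridge term is at most $\sqrt d$. Hence $\Pr(\mathcal E_1)\ge1-2H/T$.

On $\mathcal E_1$, (5) gives $\|\tilde\gamma_h-\gamma_h^*\|_{\tilde\Gamma_h}\le\beta$ and $|\tilde r_h-r_h|\le b_h$. Every action of $\mathcal A_h(s)$ is then safe, and so is every policy played.

The exploration phase has regret at most $HK'$. This is zero under Assumption 3.1, and under Assumption 3.2,
$$HK'\lesssim dH+L\sigma^2d^2H/(\epsilon\iota)^2.\tag{6}$$
We may thus assume $K>K'$. In the rest of Appendices B–D, sums over episodes start at $K'+1$. We write $b_h^k$ and $g_h^k$ for the bonuses in use at $(s_h^k,a_h^k)$.

**Lemma B.1.** Let $\gamma$ be admissible with $\|\gamma-\tilde\gamma_h\|_{\tilde\Gamma_h}\le\beta$, and let $Q=\langle\phi,w\rangle$ satisfy $\operatorname{osc}Q\le B$. If $\langle x(s,a),\gamma\rangle\le\tau$, then some $a'\in\mathcal A_h(s)$ satisfies
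$$Q(s,a)\le Q(s,a')+\min\{B,g_h(s,a')\}.$$

*Proof.* Put $x=x(s,a)$ and $\Delta=2\eta_h(s,a)$. We first check that $\Delta\le\iota$, which is trivial under Assumption 3.1. Under Assumption 3.2, exploration gives $\Gamma_h^k\succeq I+n_0\epsilon^2\sigma^{-2}\sum_je_je_j^\top$. By (3), $\Delta\le4\sqrt2\beta\sigma/(\epsilon\sqrt{n_0})\le\iota$.

Take $\alpha$ from Lemma 3.3, and $a'$ with $x(s,a')=\alpha x$. Then
$$\langle\alpha x,\tilde\gamma_h\rangle+\eta_h(s,a')\le\alpha(\langle x,\gamma\rangle+\Delta)\le\tau,$$
so $a'\in\mathcal A_h(s)$. Moreover,
$$Q(s,a)-Q(s,a')=(1-\alpha)\big(Q(s,a)-Q(s,a_s^0)\big)\le(1-\alpha)B.$$
This is at most $B$, and at most $B\alpha\Delta/\tau=g_h(s,a')$. ∎

**Lemma B.2.** For every $C>0$,
$$\sum_{k,h}\min\{C,g_h^k\}\le320L\frac\sigma\tau dHB\sqrt K+4dHLC.$$

*Proof.* Fix $h$ and put $z_k=\|x_h^k/\sigma\|_{(\Gamma_h^k)^{-1}}$. By (4), $g_h^k\le4B\beta\sigma z_k/\tau$. By (T2), at most $4dL$ of the $z_k$ exceed $1$. By (T2) and Cauchy–Schwarz, the others sum to at most $\sqrt{4dLK}$. ∎

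## C Proof Steps for Algorithm 1

For a function $f$ on $\mathcal S$, put
$$S_h^k(f)=\sum_{K'<i<k}\frac{\phi_h^i}{v_h^i}\big(f(s_{h+1}^i)-\mathbb P_hf(s_h^i,a_h^i)\big).$$
We have $\hat\mu_h^k(f)-\mu_h(f)=(\Sigma_h^k)^{-1}\big(S_h^k(f)-H^{-2}\mu_h(f)\big)$. Hence, if $\|f\|_\infty\le H$,
$$\|\hat\mu_h^k(f)-\mu_h(f)\|_{\Sigma_h^k}\le\|S_h^k(f)\|_{(\Sigma_h^k)^{-1}}+\sqrt d.\tag{7}$$

### C.1 Concentration over a finite value class

**Lemma C.1.** Fix $h$, $q\ge1$, and a deterministic class $\mathcal G$ of functions into $[-H,H]$ with $\ln|\mathcal G|\le qdL$. With probability at least $1-1/T$, the following holds for all $k$ and all $f\in\mathcal G$. If
$$v_h^i\ge q\max\{\mathbb V_hf(s_h^i,a_h^i),\,Hb_h^i\}\quad\text{for all }K'<i<k,\tag{8}$$
then $\|S_h^k(f)\|_{(\Sigma_h^k)^{-1}}\le12\sqrt{dL}$.

*Proof.* Put $t=q\sqrt{dL}$. For $u\in\mathbb G^d$ and $f\in\mathcal G$, define
$$Z_i=\frac{t\langle u,\phi_h^i\rangle}{v_h^i}\big(f(s_{h+1}^i)-\mathbb P_hf(s_h^i,a_h^i)\big)\,\mathbf 1\{2Ht|\langle u,\phi_h^i\rangle|\le v_h^i\}.$$
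These are martingale differences with $|Z_i|\le1$. Write $\mathbb E_i$ for expectation given the history up to $(s_h^i,a_h^i)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp\sum_{i<k}(Z_i-\mathbb E_iZ_i^2)$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/T$,
$$\sum_{i<k}Z_i\le\sum_{i<k}\mathbb E_iZ_i^2+7qdL\qquad\text{for all }k,u,f.$$

Suppose (8) holds. Write $\Sigma=\Sigma_h^k$ and $S=S_h^k(f)$, and assume $S\ne0$. Choose $u=\lfloor\Sigma^{-1}S/\|S\|_{\Sigma^{-1}}\rceil$. The vector being rounded has Euclidean norm at most $H$. So (3) gives $\|u\|_\Sigma^2\le2$ and $\langle u,S\rangle\ge\frac34\|S\|_{\Sigma^{-1}}$.

By (4),
$$|\langle u,\phi_h^i\rangle|\le\sqrt2\|\phi_h^i\|_{(\Sigma_h^i)^{-1}}\le2b_h^i/\beta.$$
With (8), this shows that all the indicators equal $1$. Also by (8), $\sum_{i<k}\mathbb E_iZ_i^2\le t^2\|u\|_\Sigma^2/q\le2qdL$. Therefore $t\langle u,S\rangle\le9qdL$, which proves the claim. ∎

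Each plan after the first is triggered by the doubling of one of $2H$ determinants. The number of plans is therefore at most $1+4dHL/\ln2\le J:=7dHL$.

An update of $(\overline V_h,\underline V_h)$ is determined by four rounded vectors and two rounded matrices, hence by at most $6d^2$ points of $\mathbb G$. So every $\overline V_h$ and $\underline V_h$ lies in a deterministic class $\mathcal V$ of at most $4T^{30d^2J}$ functions into $[0,H]$. This count does not depend on the shape of $X_s$.

For each $h$, apply Lemma C.1 twice:

- with $q=1$, to $\{V_{h+1}^*,\ (V_{h+1}^*)^2/(2H)\}$;
- with $q=\kappa$, to $\{V-V_{h+1}^*,\ (V^2-(V_{h+1}^*)^2)/(2H):V\in\mathcal V\}$.

The second class has log-cardinality at most $\ln 8+210d^3HL^2\le\kappa dL$. Let $\mathcal E_2$ be the intersection of these $2H$ events.

### C.2 Optimism

**Lemma C.2.** On $\mathcal E_1\cap\mathcal E_2$, every plan satisfies, for all $h$:

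1. $|\tilde{\mathbb P}_hf-\mathbb P_hf|\le b_h$ for $f\in\{\overline V_{h+1},\underline V_{h+1},\overline V_{h+1}^2/(2H)\}$.
2. $\underline V_h\le V_h^*\le\overline V_h$.

Moreover, in every episode $k>K'$, with functions evaluated at $(s_h^k,a_h^k)$,
$$0\le D_h^k-\mathbb P_h(\overline V_{h+1}-\underline V_{h+1})\le4b_h^k,\qquad|W_h^k-\mathbb V_hV_{h+1}^*|\le4HD_h^k.\tag{9}$$

*Proof.* We first show that items 1 and 2 for a plan imply (9) in the episodes that use it. The bounds on $D_h^k$ are immediate. Item 1 gives
$$|W_h^k-\mathbb V_h\overline V_{h+1}|\le4Hb_h^k\le2HD_h^k.$$
By item 2, both $\mathbb P_h(\overline V_{h+1}^2-(V_{h+1}^*)^2)$ and $(\mathbb P_h\overline V_{h+1})^2-(\mathbb P_hV_{h+1}^*)^2$ lie in $[0,2HD_h^k]$. So the two variances differ by at most $2HD_h^k$, and (9) follows.

We prove items 1 and 2 by induction over plans, and backward over $h$ within a plan. Item 2 is trivial at step $H+1$. Consider the plan made in episode $k$.

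*Item 1.* Let $f$ be one of the three targets. Let $f^*=V_{h+1}^*$ for the first two, and $f^*=(V_{h+1}^*)^2/(2H)$ for the third.

Fix an earlier episode $i$, and let $\overline V^i,\underline V^i$ be the step-$(h+1)$ values used then. The updates are monotone, so item 2 at step $h+1$ gives $|f-f^*|\le\overline V^i-\underline V^i\le H$. By (9) for episode $i$, at $(s_h^i,a_h^i)$ we have
$$\mathbb V_h(f-f^*)\le HD_h^i\le v_h^i/\kappa.$$
The map $z\mapsto z^2/(2H)$ is $1$-Lipschitz on $[0,H]$. So (9) also gives $\mathbb V_hf^*\le\mathbb V_hV_{h+1}^*\le v_h^i$. Finally, $v_h^i\ge\kappa Hb_h^i$.

Thus (8) holds for $f^*$ with $q=1$, and for $f-f^*$ with $q=\kappa$. Hence $\|S_h^k(f)\|_{(\Sigma_h^k)^{-1}}\le24\sqrt{dL}$. Item 1 follows from (7) and (5).

*Item 2.* Item 1, the bound $|\tilde r_h-r_h|\le b_h$ and the induction hypothesis give $\overline Q_h\ge Q_h^*+g_h$ and $\underline Q_h\le Q_h^*$. By Lemma 3.4, we may apply Lemma B.1 to $\gamma_h^*$, $Q_h^*$ and the optimal safe action. Since $\pi_h(s)$ is safe, we obtain
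$$\underline Q_h(s,\pi_h(s))\le V_h^*(s)\le\overline Q_h(s,\pi_h(s)).\tag{10}$$
The updates therefore preserve item 2. ∎

### C.3 Total variance

**Lemma C.3.** Every safe policy $\pi$ satisfies $\mathbb E^\pi\sum_h\mathbb V_hV_{h+1}^*(s_h,a_h)\le2BH$.

*Proof.* Put $U_h=V_h^*-\inf V_h^*\in[0,B]$. Rewards are nonnegative, so $\inf V_h^*\ge\inf V_{h+1}^*$. Hence $U_h-\mathbb P_hU_{h+1}\le V_h^*-\mathbb P_hV_{h+1}^*$, and the right side is nonnegative at safe pairs. At such pairs,
$$\mathbb V_hV_{h+1}^*=\mathbb P_hU_{h+1}^2-(\mathbb P_hU_{h+1})^2\le\mathbb P_hU_{h+1}^2-U_h^2+2B(V_h^*-\mathbb P_hV_{h+1}^*).$$
In expectation, the sum over $h$ telescopes to $2BV_1^*(s_1)-U_1(s_1)^2\le2BH$. ∎

Apply the second part of (T3) to $Y_k=\mathbf 1\{\pi^k\text{ is safe}\}\sum_h\mathbb V_hV^*_{h+1}(s_h^k,a_h^k)\le H^3$. On $\mathcal E_1$, outside an event of probability $1/T$,
$$\sum_{k,h}\mathbb V_hV_{h+1}^*(s_h^k,a_h^k)\le4BHK+H^3L.\tag{11}$$

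### C.4 Final assembly

With the values in use during episode $k$, put
$$G_h^k=\big[\overline V_h-\min\{\underline V_h,V_h^{\pi^k}\}\big]_+\in[0,H].$$
Work on $\mathcal E_1\cap\mathcal E_2$. By Lemma C.2 and (10), at the pair $(s,\pi_h(s))$,
$$\overline V_h\le r_h+\mathbb P_h\overline V_{h+1}+4b_h+g_h,\qquad\underline V_h\ge r_h+\mathbb P_h\underline V_{h+1}-4b_h.$$
Together with the Bellman equation for $\pi^k$, this gives
$$G_h^k(s_h^k)\le\ell_h^k+\mathbb P_hG_{h+1}^k(s_h^k,a_h^k),\qquad\ell_h^k:=8b_h^k+\min\{H,g_h^k\}.$$

Let $A_h=\sum_k\mathbb P_hG_{h+1}^k(s_h^k,a_h^k)$, so that $A_H=0$. Apply (T3) with $\lambda=1/H$. Outside an event of probability $H/T$,
$$A_{h-1}\le(1+1/H)\Big(\sum_k\ell_h^k+A_h+H^2L\Big)\qquad(2\le h\le H).$$
Define $R=3\big(\sum_{k,h}\ell_h^k+H^3L\big)$. Unrolling the recursion gives $A_h\le R$ for all $h$, and $\sum_kG_1^k(s_1)\le R$. By optimism, $\mathrm{Regret}(K)\le HK'+R$.

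It remains to bound $R$. By (9), $\sum_{k,h}D_h^k\le\sum_hA_h+4\sum_{k,h}b_h^k\le2HR$. Also $v_h^k\le1+\sigma^2+\mathbb V_hV_{h+1}^*+8\kappa HD_h^k$. With (11), this yields
$$\sum_{k,h}v_h^k\le(5B+\sigma^2)HK+17\kappa H^2R.$$

The norm $\|\phi_h^k\|_{(\Sigma_h^k)^{-1}}$ is at most $H$, and by (4) it is at most $b_h^k$. Its square is therefore at most $Hb_h^k\le v_h^k$. So (T2) and (4) give $\sum_{k,h}(b_h^k)^2/v_h^k\le16\beta^2dHL$. By Cauchy–Schwarz,
$$\sum_{k,h}b_h^k\le160\,dL\Big(H\sum_{k,h}v_h^k\Big)^{1/2}.$$

Add Lemma B.2 with $C=H$, and use $B/\tau\ge1$:
$$R\lesssim LdH\sqrt{BK}+L\frac\sigma\tau dHB\sqrt K+L(dH^2+H^3)+dL\sqrt{\kappa H^3R}.$$
Solving for $R$ replaces the last term by $O(d^2L^2\kappa H^3)=O(L^3d^4H^4)$. The total failure probability is at most $(5H+1)/T\le\delta$. With (6), this proves Theorems 5.1 and 5.2 for Algorithm 1. ∎

## D Proof Steps for Algorithm 2

Write $v=B^2+\sigma^2$. The definition of $S_h^k$ and inequality (7) remain valid.

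**Covering.** Let $(w,\gamma),(w',\gamma')\in\Theta$ be within Euclidean distance $1/T$. Apply Lemma 3.3 with $\Delta=2/T\le\iota$ to the maximizer defining $V_{w,\gamma}(s)$. The retracted action is feasible for $\gamma'$. By symmetry,
$$\|V_{w,\gamma}-V_{w',\gamma'}\|_\infty\le\frac{2B}{\tau T}+\frac1T\le\frac1{2K}.$$
The set $\Theta$ lies in a ball of radius $2H\sqrt d$ in $\mathbb R^{2d}$. It therefore contains a $(1/T)$-net of size at most $(1+4H\sqrt d\,T)^{2d}\le T^{4d}$.

**Concentration.** Each $V=V_{w,\gamma}$ has oscillation at most $B$. So $(V(s_{h+1}^i)-\mathbb P_hV(s_h^i,a_h^i))/\sqrt v$ is conditionally $1$-sub-Gaussian. Apply (T1) with $p=T^{-4d-1}$ to each net point and each $h$. With probability at least $1-H/T$, we get $\|S_h^k(V)\|_{(\Sigma_h^k)^{-1}}\le\sqrt{12dL}$ on the net, for all $k$ and $h$.

Passing to an arbitrary point of $\Theta$ changes each centered observation by some $\varepsilon_i$ with $|\varepsilon_i|\le1/K$. This adds at most
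$$\Big\|\sum_i\phi_h^i\varepsilon_i/v\Big\|_{(\Sigma_h^k)^{-1}}\le\Big(\sum_i\varepsilon_i^2/v\Big)^{1/2}\le1.$$
Combining this with (7) and $\mathcal E_1$, we obtain, for all $k,h$ and all $V=V_{w,\gamma}$ with $(w,\gamma)\in\Theta$,
$$\|\hat\theta_h^k+\hat\mu_h^k(V)-\theta_h^*-\mu_h(V)\|_{\Sigma_h^k}\le9\sqrt{dL}\le\beta.\tag{12}$$
This includes $V=0$, by taking $w=0$.

**Optimism.** Let $w_h^*=\theta_h^*+\mu_h(V_{h+1}^*)$. By Lemma 3.4, $(w_h^*,\gamma_h^*)\in\Theta$, and $V_{w_h^*,\gamma_h^*}=V_h^*$. By (12) and $\mathcal E_1$, this sequence is feasible. The chosen sequence therefore satisfies $V_1(s_1)\ge V_1^*(s_1)-1/K$.

**Regret.** The last two constraints of step 2, together with (12) and $\operatorname{osc}V_{h+1}\le B$, give
$$\langle\phi,w_h\rangle-r_h-\mathbb P_hV_{h+1}\le\min\{2B,\,2\beta\|\phi\|_{(\Sigma_h^k)^{-1}}\}.$$
By Lemma B.1 and step 3, $V_h\le\langle\phi,w_h\rangle+\min\{B,g_h\}$ at $(s,\pi_h^k(s))$. Summing along $\pi^k$ gives $V_1(s_1)-V_1^{\pi^k}(s_1)\le\mathbb E[Y_k\mid\text{past}]$, where
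$$Y_k=\sum_h\Big(\min\{2B,2\beta\|\phi_h^k\|_{(\Sigma_h^k)^{-1}}\}+\min\{B,g_h^k\}\Big)\in[0,3HB].$$

The first minimum is at most $2\beta\sqrt v\min\{1,\|\phi_h^k/\sqrt v\|_{(\Sigma_h^k)^{-1}}\}$. By (T2), these terms sum to at most $2H\beta\sqrt{4vdLK}$. Lemma B.2 with $C=B$ bounds the remaining terms. Hence
$$\sum_kY_k\lesssim L(1+\sigma/\tau)dHB\sqrt K.$$
By (T3) with $\lambda=1$, $\mathrm{Regret}(K)\le HK'+1+2\sum_kY_k+6HBL$. The total failure probability is at most $(3H+1)/T\le\delta$. With (6), this proves Theorems 5.1 and 5.2 for Algorithm 2. ∎

## E Proof of Theorem 5.3

It suffices to prove the theorem separately for each summand of $\mathcal R$, capped at $HK$, and then take the largest.

Put $m=d-2$. Actions are pairs $(t,y)\in\mathbb R\times\mathbb R^m$, with feature $\phi=\frac12(1,t,y)$ and baseline $(0,0)$. An action that is not listed for a state is treated there as the baseline. Every state offers the ball
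$$\mathbb B=\{(t,y):t^2+\|y\|^2\le4\epsilon^2\},$$
as part 1 of Assumption 3.2 requires. In the star-convex case $\mathbb B$ is a single point. All noises are independent $N(0,\sigma^2)$ variables. We take $d_0\ge625$, so that $\epsilon\le1/100$.

In all the instances below, $\|\theta_h^*\|,\|\gamma_h^*\|\le6$ and $\|\mu_h(f)\|\le6\|f\|_\infty$, so Assumption 2.1 holds. Costs lie in $[0,1]$ when $\epsilon=0$, and otherwise do so after adding a known constant.

### E.1 The two $\sqrt K$ terms

**Construction.** Put $\zeta=\max\{\epsilon,1/(100H)\}$. Then $1/(100B)\le\zeta\le\min\{1/B,1/100\}$. Let $\mathcal U=\{\pm m^{-1/2}\}^m$. There are two states, and episodes start in state $1$.

- State $1$ offers $\mathbb B\cup\{(t,tu):t\in[0,1],\,u\in\mathcal U\}$.
- State $0$ offers $\mathbb B\cup\{(t,0):t\in[0,4\zeta]\}$.

Both sets are star-convex, so (2) holds for every $\iota$. For hidden vectors $\xi_1,\dots,\xi_H\in\mathcal U$, define in both states
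$$\begin{aligned}
r(t)&=4\zeta+(1-6\zeta)t,\\
\mathbb P_h(1\mid t,y)&=r(t)+\Delta_p\langle y,\xi_h\rangle,\\
c_h(t,y)&=\tau\big((1+\Delta_c)t-\Delta_c\langle y,\xi_h\rangle\big).
\end{aligned}$$
We use two choices of parameters.

- **Hidden cost:** $\Delta_p=0$ and $\Delta_c=\Delta:=\min\{\zeta,\ m\sigma/(4\tau\sqrt K)\}$.
- **Hidden transition:** $\Delta_c=0$ and $\Delta_p=\Delta:=\min\{\zeta,\ (m/8)\sqrt{\zeta/K}\}$.

All transition probabilities lie in $[\zeta,1-\zeta]$.

**Regret of a safe policy.** Let $\pi^\circ$ play $(1,\xi_h)$ in state $1$ and $(4\zeta,0)$ in state $0$. This policy is safe. It moves to state $1$ with probability $p_1=1-2\zeta+\Delta_p$ from state $1$, and with probability $p_0=r(4\zeta)\in[7\zeta,8\zeta]$ from state $0$. On $\mathbb B$, both $r$ and $\mathbb P_h(1\mid\cdot)$ are at most $6\zeta$. So $\pi^\circ$ maximizes both quantities in each state.

Let $\pi$ be safe, and let $(t,y)$ be its action in state $1$ at step $h$. Let $\rho_h$ be the fraction of coordinates in which $y$ and $\xi_h$ have different signs, counting zero as positive. We claim that
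$$\mathbb P_h(1\mid t,y)\le p_1-\Delta\rho_h.\tag{13}$$
This is clear on $\mathbb B$. On a segment, $\langle y,\xi_h\rangle=t(1-2\rho_h)$. With a hidden transition, the probability is then at most $p_1-2\Delta\rho_h$. With a hidden cost, safety forces $t\le1/(1+2\Delta\rho_h)$. The probability then falls short of $p_1$ by
$$(1-6\zeta)(1-t)\ge\frac{2(1-6\zeta)}{1+2\zeta}\Delta\rho_h\ge\Delta\rho_h.$$
This proves (13).

Let $z_h^\circ$ and $z_h$ be the probabilities of being in state $1$ at step $h$ under $\pi^\circ$ and $\pi$. Since $p_1\ge p_0$ and $p_0+p_1\ge1$, induction gives $z_h^\circ\ge1/2$. Put $F_h=z_h^\circ-z_h$, so that $F_1=0$. By (13) and induction, $F_h\ge0$ and
$$F_{h+1}\ge(p_1-p_0-\Delta\rho_h)F_h+z_h^\circ\Delta\rho_h\ge(1-11\zeta)F_h+\tfrac12\Delta\rho_h.$$

At step $h$, the policy $\pi$ earns at least $(r(1)-r(4\zeta))F_h\ge F_h/2$ less than $\pi^\circ$ in expectation. For $n\ge H/2$,
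$$\sum_{j<n}(1-11\zeta)^j\ge\frac n{1+11\zeta n}\ge\frac B{13}.$$
Therefore
$$V_1^*(s_1)-V_1^\pi(s_1)\ge\frac\Delta4\sum_{h<H}\rho_h\sum_{j<H-h}(1-11\zeta)^j\ge\frac{B\Delta}{52}\sum_{h\le H/2}\rho_h.\tag{14}$$

**Information.** Draw the $\xi_h$ independently and uniformly from $\mathcal U$. Every action has $\|y\|_\infty\le m^{-1/2}$. Flipping one coordinate of $\xi_h$ thus changes $\langle y,\xi_h\rangle$ by at most $2/m$, and affects only step $h$.

By the chain rule, the KL divergence between the two laws of the full interaction is at most
$$K\frac{(2\tau\Delta/m)^2}{2\sigma^2}\le\frac18\quad\text{(hidden cost)},\qquad K\frac{(2\Delta/m)^2}{\zeta/2}\le\frac18\quad\text{(hidden transition)}.$$
The second bound uses $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$.

By Pinsker's inequality, the total variation distance is at most $1/4$. Each sign chosen by the learner is therefore wrong with probability at least $3/8$. Let $\bar\rho\in[0,1]$ be the average of $\rho_h$ over $h\le H/2$ and over $\pi^1,\dots,\pi^K$, with $\rho_h$ defined in the same way for unsafe policies. Then $\mathbb E\bar\rho\ge3/8$, so $\Pr(\bar\rho\ge1/8)\ge1/4$. The same bound holds for some fixed choice of the $\xi_h$.

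On this event, either some policy is unsafe, or (14) gives $\mathrm{Regret}(K)\gtrsim B\Delta HK$. For the two choices of $\Delta$, this is of order $\min\{HK,\sigma dHB\sqrt K/\tau\}$ and $\min\{HK,dH\sqrt{BK}\}$ respectively. ∎

### E.2 The exploration term

**Lemma E.1.** There is an absolute constant $c_1>0$ such that, for all sufficiently large $m$, some finite set $\mathcal C\subset\mathbb R^m$ has the following properties.

1. $|\|u\|^2-1|\le0.1$ and $|\langle u,u'\rangle|\le0.1$ for all distinct $u,u'\in\mathcal C$.
2. Let $\xi$ be uniform on $\mathcal C$. Suppose a procedure knows $\mathcal C$, adaptively chooses $y_1,\dots,y_n$ with $\|y_i\|\le\varrho$, and observes each $\langle y_i,\xi\rangle$ with independent $N(0,1)$ noise. If $n\varrho^2\le c_1m^2$, it identifies $\xi$ with probability at most $1/4$.

*Proof.* **Choice of $\mathcal C$.** Let $\nu=N(0,I/m)$. For independent draws from $\nu$, Bernstein's inequality shows that each condition in item 1 fails with probability at most $2e^{-c_2m}$, for an absolute $c_2>0$. Draw $N=\lceil e^{c_2m/4}\rceil$ points, and let $\hat\nu$ be their empirical measure.

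Let $\mathcal Q$ be the class of sets $\{p>0\}$, where $p$ is a polynomial of degree at most two. These polynomials form a vector space of dimension at most $(m+1)^2$, which bounds the VC dimension of $\mathcal Q$. The VC inequality (Vershynin, 2018, Theorem 8.3.23) gives
$$\mathbb E\sup_{E\in\mathcal Q}|\hat\nu(E)-\nu(E)|\lesssim(m+1)/\sqrt N.$$
For large $m$, we can therefore fix a sample $\mathcal C$ that satisfies item 1 and has $\sup_{\mathcal Q}|\hat\nu-\nu|\le N^{-1/3}$. This choice does not depend on the procedure.

**The Gaussian prior.** By conditioning on its internal randomness, we may assume that the procedure is deterministic. Let $p_\xi(o)$ be the density of the observations $o\in\mathbb R^n$. Put
$$\bar p=\int p_\xi\,\nu(d\xi),\qquad j(\xi,o)=\ln\frac{p_\xi(o)}{\bar p(o)},\qquad\lambda=\tfrac14\ln N\ge\frac{c_2m}{16}.$$
For fixed $o$ the queries are fixed, so $j(\cdot,o)$ is a polynomial of degree at most two.

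If $\xi\sim\nu$, every posterior is Gaussian with covariance at most $I/m$. The chain rule for mutual information gives
$$\mathbb E_\nu j\le\frac n2\ln(1+\varrho^2/m)\le\frac{c_1m}2.$$
Also $\mathbb E_\nu[-j]_+\le\mathbb E_\nu e^{-j}=1$. Take $c_1=c_2/128$. For large $m$, Markov's inequality gives $\Pr_\nu(j>\lambda)\le(c_1m/2+1)/\lambda\le1/8$.

**Transfer to $\mathcal C$.** For either prior $\nu'\in\{\nu,\hat\nu\}$,
$$\Pr\nolimits_{\nu'}(j\le\lambda)=\int\bar p(o)\int e^{j(\xi,o)}\,\mathbf 1\{j(\xi,o)\le\lambda\}\,\nu'(d\xi)\,do.$$
The inner integrand lies in $[0,e^\lambda]$. Its superlevel sets are differences of two nested members of $\mathcal Q$. Integrating over the levels, the two probabilities differ by at most $2e^\lambda N^{-1/3}=2N^{-1/12}$.

Under $\hat\nu$, the probability that the output is correct and $j\le\lambda$ is at most $\int e^\lambda\bar p(o)N^{-1}do=N^{-3/4}$. The success probability is thus at most $1/8+2N^{-1/12}+N^{-3/4}$, which is below $1/4$ for large $m$. ∎

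**Construction.** Take a single state that offers $\mathbb B\cup\{(1,u):u\in\mathcal C\}$. Draw $\xi_1,\dots,\xi_H$ independently and uniformly from $\mathcal C$, and set
$$r(t,y)=\frac{1+t}2,\qquad c_h(t,y)=(\tau+\iota)t-3\iota\langle y,\xi_h\rangle.$$
The action $(1,\xi_h)$ has cost at most $\tau-1.7\iota$. Every other action outside $\mathbb B$ has cost at least $\tau+0.7\iota$. Only points of $\mathbb B$ can therefore have cost in $[\tau-\iota,\tau]$, and Assumption 3.2 holds. The optimal reward is $1$ at each step, while rewards on $\mathbb B$ are at most $3/4$.

**Regret.** Put $\varrho=6\epsilon\iota/\sigma$ and $n=\lfloor c_1m^2/\varrho^2\rfloor$. Call step $h$ *solved* if the learner leaves $\mathbb B$ at that step within the first $\min\{K,n+1\}$ episodes, and its first action outside $\mathbb B$ there is $(1,\xi_h)$.

Before that action, the learner has at most $n$ cost observations from step $h$. After removing the known term and dividing by $-\sigma$, each is an observation as in Lemma E.1, with query $3\iota y/\sigma$ of norm at most $\varrho$. The rewards and all other steps can be simulated without knowing $\xi_h$. Each step is therefore solved with probability at most $1/4$.

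By Markov's inequality, with probability at least $1/2$, at least $H/2$ steps are unsolved. The same holds for some fixed choice of the $\xi_h$. If all policies are safe, the learner stays in $\mathbb B$ at every unsolved step for the first $\min\{K,n+1\}$ episodes. Hence
$$\mathrm{Regret}(K)\ge\frac H8\min\{K,n+1\}\gtrsim\min\Big\{HK,\ \frac{\sigma^2d^2H}{\epsilon^2\iota^2}\Big\}.$$
Together with Section E.1, this proves Theorem 5.3. ∎
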